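\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title[Volatility density estimation with unknown innovation law]{Minimax exponents for the volatility density in Lipschitz ARCH$(p)$ models with unknown innovation law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y_t=\sigma_t\eta_t$ be stationary and geometrically $\beta$-mixing, where $\ln\sigma_t^2$ is an unknown function of the last $p$ returns, Lipschitz in their log-squares. Assume that $\ln\sigma_t^2$ and $\ln\eta_t^2$ have exponential moments, and that the density of $\ln\sigma_t^2$ lies in a large Sobolev ball of order $s>1/2$. For every $p$ and $s$ we find the exponent of the minimax integrated squared risk for this density. If the innovations are known to be Gaussian, the risk is $n^{-2s/D+o(1)}$ for an explicit $D=D(s,p)$, whereas deconvolution gives a logarithmic rate. If their law is unknown, apart from the normalization $\E\ln\eta_t^2=0$, the exponent is the smaller of $2s/D$ and $8/(p+4)$. The two exponents coincide when $p\le4$ or $s\le4$, and they differ beyond an explicit value of $s$ when $p\ge5$. The estimators adapt to $s$ over compact ranges.
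\end{abstract}
\maketitle

\section{Introduction}

Let $(Y_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of returns of the form
\begin{equation}\label{model}
Y_t=\sigma_t\eta_t,
\end{equation}
where the innovations $\eta_t$ are i.i.d.\ and $\eta_t$ is independent of $\sigma_t$. With $Z_t=\ln Y_t^2$, $X_t=\ln\sigma_t^2$ and $\varepsilon_t=\ln\eta_t^2$, this reads
\begin{equation}\label{conv}
Z_t=X_t+\varepsilon_t .
\end{equation}
We want to estimate the density $g$ of $X_t$ from $Y_1,\dots,Y_n$. The risk is the mean integrated squared error.

Comte, Dedecker and Taupin \cite{CDT}, following van Es, Spreij and van Zanten \cite{ESZ}, treat \eqref{conv} as a deconvolution problem. They allow the volatility to depend on past innovations, and under weak dependence conditions they recover adaptively the rates of i.i.d.\ deconvolution. The method has two costs. The law of $\eta_t$ must be known, and for Gaussian $\eta_t$ the rate over a Sobolev ball of order $s$ is only $(\ln n)^{-2s}$. Neither cost can be avoided when $(\sigma_t)$ is i.i.d.\ and independent of $(\eta_t)$; see Fan \cite{Fan} for the lower bounds. In an ARCH model, however, past returns carry information on $\sigma_t$. Two questions arise. What is the best rate? And what is the knowledge of the innovation law worth?

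We answer both questions, up to factors $n^{o(1)}$, for the nonparametric ARCH$(p)$ model
\begin{equation}\label{arch}
X_t=F(Y_{t-1},\dots,Y_{t-p}).
\end{equation}
The order $p$ is known. The link $F$ is unknown and Lipschitz in the log-squares of its arguments. We assume geometric $\beta$-mixing, exponential moments for $X_t$ and $\varepsilon_t$, and that $g$ lies in a Sobolev ball of order $s>1/2$. The scale of $\eta_t$ is fixed by $\E\varepsilon_t=0$. Put $k=\lceil p/2\rceil$ and
\begin{equation}\label{D}
D=D(s,p)=\max\Big\{s+p+\frac52,\ \ 2s+2k-1,\ \ \frac1k+\Big(1+\frac sk\Big)\Big(p+2-\frac pk\Big)\Big\}.
\end{equation}
If the constants in the moment, mixing and Sobolev conditions are large enough, the minimax risk is
\begin{align*}
&n^{-2s/D+o(1)}&&\text{when the innovations are known to be Gaussian,}\\
&n^{-\min\{2s/D,\ 8/(p+4)\}+o(1)}&&\text{when their law is unknown.}
\end{align*}
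For $s\ge4$ one has $D=2s+p$ if $p\ge3$ is odd, and $D=2s+p+2/p$ if $p$ is even. Thus both costs of deconvolution disappear when $p\le4$ or $s\le4$. From five lags on, the rate with unknown law stops improving at a finite smoothness, while the rate with known law approaches $1/n$.

The closest earlier result we know of is due to Delaigle, Meister and Rombouts \cite{DMR}. They estimate $g$ at the parametric rate, with unknown innovation density, in the parametric GARCH$(1,1)$ model. In nonparametric GARCH models, Meister and Kreiss \cite{MK} and Deng, Shen and Chan \cite{DSC} estimate the link or the volatility path at nearly the usual regression rates. For a Lipschitz function of $p$ variables that rate is $n^{-2/(p+2)}$, which is much slower than ours when $s$ is large. The exponent $8/(p+4)$ is known from the estimation of a constant error variance in regression with random design; see Robins, Li, Tchetgen and van der Vaart \cite{RLTV} and Shen, Gao, Witten and Han \cite{SGWH}. We use their device of comparing observations with nearly equal regressors. The second of our lower bounds follows the idea, found in \cite{SGWH}, of hiding part of the noise in the regression function.

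Our estimator expands a kernel estimator around a pilot forecast of $X_t$ and estimates the terms of the expansion on independent subsamples. This approach to functionals goes back to Ibragimov, Nemirovskii and Khas'minskii \cite{INK}. Truncating such expansions across several resolutions appears in \cite{KP} and \cite{RLTV}. Estimating a distribution through local moments appears in \cite{HJW}, and lower bounds by matching moments in \cite{LNS}. Three further ingredients are needed here. The truncation depends on how often the current past is visited. The errors made on the innovation cumulants add up to derivatives of $g$, so that they are not amplified by the bandwidth. Finally, the rough random links used in the lower bounds are corrected, undetectably, so that their stationary volatility density is smooth.

Section~\ref{sec:model} states the assumptions and gives examples. The estimators are built in Section~\ref{sec:est}. Section~\ref{sec:risk} contains the risk bounds, and Section~\ref{sec:proofs} the proofs.

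\section{The model and its dependence properties}\label{sec:model}

\subsection{Assumptions and examples}

Let \eqref{model} and \eqref{arch} hold, with $\eta_t\ne0$ almost surely and $\eta_t$ independent of $(Y_u)_{u<t}$. Write $U_t=(Y_{t-1},\dots,Y_{t-p})$. We denote by $\|\cdot\|$ the norm of $\mathbb L_2(\R)$ and by $g^*$ the Fourier transform of $g$. For positive constants $L$ and $M$, consider the following conditions.
\begin{itemize}
\item[(A1)] $|F(y)-F(y')|\le L\sum_{j=1}^p|\ln y_j^2-\ln y_j'^2|$ whenever $y_jy_j'>0$ for all $j$.
\item[(A2)] $\E\varepsilon_0=0$, $\ \E e^{|\varepsilon_0|/M}\le M$ and $\E e^{|X_0|/M}\le M$.
\item[(A3)] The $\beta$-mixing coefficients of $(Y_t)$ satisfy $\beta(j)\le Me^{-j/M}$.
\item[(A4)] $X_0$ has a density $g$ with $\int|g^*(x)|^2(1+x^2)^s\,dx\le M$.
\end{itemize}
Let $\mathcal M_s$ be the class of stationary models satisfying (A1)--(A4), and $\mathcal M_s(Q)$ the subclass in which $\eta_0$ has law $Q$. Some normalization is needed to define $\sigma_t$, and the condition $\E\varepsilon_0=0$ can always be met by rescaling $\eta_t$. We write $Q_0$ for the centered Gaussian law scaled in this way. Nothing is assumed on the Fourier transform of the law of $\varepsilon_0$, and the volatility may be unbounded.

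The linear model $\sigma_t^2=a+\sum_{j\le p}a_jY_{t-j}^2$, with $a>0$ and $a_j\ge0$, satisfies (A1) with $L=1$. So does the threshold ARCH model. The nonlinear model $\sigma_t=\phi(Y_{t-1})$ satisfies (A1) when $|y\phi'(y)/\phi(y)|\le L$. Conditions for the geometric mixing of these models are given in \cite{CC,Dou} and collected in \cite[Section 2]{CDT}. As in \cite{CDT}, the smoothness of $g$ is a separate assumption. It holds for every $s$ in the stationary Gaussian log-ARCH model $X_t=a+\sum_{j\le p}a_jZ_{t-j}$ with $0<\sum|a_j|<1$, since $X_t$ is then a linear process in the $\varepsilon_u$.

\subsection{Coupling}\label{coupling}

We only use the pairs $(U_t,Z_t)$ for which $t$ is a multiple of $p+1+\lceil\ln^2n\rceil$. By (A3) and Berbee's coupling lemma \cite{Ber}, they coincide with an i.i.d.\ sample outside an event of probability at most $nMe^{-(\ln^2n)/M}$. Each pair is then a copy of $(U,Z)$, where $Z=F(U)+\varepsilon$ and $\varepsilon$ is independent of $U$. We denote by $P$ the law of $U$.

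\section{The estimators}\label{sec:est}

\subsection{Groups and cubes}

Split the selected pairs into groups of size $N=\lfloor n/\ln^5n\rfloor$. Fix $s>1/2$ and $\delta>0$, and define $m$ by
\begin{equation}\label{m}
m^{D+(p+2)\delta}=N .
\end{equation}
Let $j_0$ be the least integer with $2^{-j_0}\le m^{-1-\delta}$, and let $K$ be an integer with $\delta(K-p)\ge s+1$. Let $\varphi$ be an even $C^\infty$ function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\varphi_m(x)=m\varphi(mx)$.

A \emph{cube of side $h$} is a set of points $y$ with given signs whose log-squares $(\ln y_j^2)_{j\le p}$ lie in a given cell of the grid $h\mathbb Z^p$. We only use cubes that meet the box $\{\max_j|\ln y_j^2|\le\ln^2n\}$. Let $C_j(u)$ be the cube of side $2^{-j}$ containing $u$, and put
\[
F_j(u)=\E[F(U)\mid U\in C_j(u)].
\]
Any group gives an estimator of $F_j(u)$, the average of its $Z$'s with $U\in C_j(u)$. Empty averages are zero. One copy of our estimator uses $K+4$ groups.

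\subsection{The cumulants of the noise}\label{cum}

Let $\kappa_i$ be the cumulants of $\varepsilon$. If the innovation law is known, put $\hat\kappa_i=\kappa_i$. Otherwise we use one group, as follows, for $2\le i<K$.

If $i=2$ and $p\ge4$, take $h=N^{-2/(p+4)}$. Using the $U$'s only, form as many disjoint pairs of observations lying in a common cube of side $h$ as possible. Let $\hat\kappa_2$ be half the empirical variance of the differences $Z-Z'$.

In the other cases, form disjoint triples in the same way. Take $h=N^{-3/(2p+6)}$ if $i=3$ and $p\ge6$, and $h=N^{-1/p}$ otherwise. Let $\hat\kappa_i$ be the $i$th cumulant of the empirical law of $Z-(Z'+Z'')/2$, divided by $1+2(-1/2)^i$.

Finally define $c_0,c_1,\dots$ by
\[
\sum_{i\ge0}c_i\frac{z^i}{i!}=\exp\Big(-\sum_{2\le i<K}\hat\kappa_i\frac{z^i}{i!}\Big).
\]

\subsection{The estimator for a given smoothness}

For $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\mu\ge m^{-s-1/2}$, let $j(\mu)$ be the largest $j$ such that $N\mu2^{-jp}\ge\ln^2n$. By \eqref{D} and \eqref{m}, $j(\mu)\ge j_0$ for large $n$. Let $P_N$ be the empirical law of $U$ in a second group. A point $u$ of the box is \emph{$\mu$-good} if
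\[
P_N(C_j(u))\ge\mu2^{-jp}\qquad\text{for }j_0\le j\le j(\mu).
\]
The stratum $S_\mu$ is the set of points for which $\mu$ is the largest such value. Let $S_0$ be the set of all remaining points.

A third group gives a pilot estimator $\tilde F$ of $F_{j_0}$. On $S_\mu$ we write $F-\tilde F=\sum_{j=j_0}^{j(\mu)+1}d_j$, where
\[
d_{j_0}=F_{j_0}-\tilde F,\qquad d_j=F_j-F_{j-1}\quad(j_0<j\le j(\mu)),\qquad d_{j(\mu)+1}=F-F_{j(\mu)} .
\]
By Taylor's formula, $\varphi_m*g$ is close to the sum, over $\mu$ and over multi-indices $\alpha=(\alpha_{j_0},\dots,\alpha_{j(\mu)+1})$ with $|\alpha|<K$, of the functions
\[
T_{\mu,\alpha}(x)=\frac1{\alpha!}\int_{S_\mu}d^\alpha(u)\,\varphi_m^{(|\alpha|)}(\tilde F(u)-x)\,P(du).
\]
We estimate only the terms that may be large. Put
\[
w(\alpha)=\prod_j(m2^{-j})^{\alpha_j}\le1,\qquad \omega_\mu=\min(\mu,m\mu^2)^{1/2},
\]
and say that $\alpha$ is \emph{retained} in $S_\mu$ if $|\alpha|<K$ and $\omega_\mu w(\alpha)\ge m^{-s}$.

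The next $K$ groups give estimators $\hat F_j^{[1]},\dots,\hat F_j^{[K]}$ of $F_j$. Substituting them for $F_j$ gives estimators $\hat d_j^{[i]}$ of $d_j$ for $j\le j(\mu)$. Let $j_1\le\dots\le j_q$ list the levels of $\alpha$ with their multiplicities, and let $l=\alpha_{j(\mu)+1}$. The last increment cannot be estimated by local averaging, and this is where the noise cumulants enter:
\begin{equation}\label{mono}
\hat d^\alpha(u,z)=\prod_{i=1}^{q-l}\hat d_{j_i}^{[i]}(u)\ \times\ \sum_{i=0}^l\binom li c_{l-i}\prod_{a=1}^i\big(z-\hat F_{j(\mu)}^{[q-l+a]}(u)\big).
\end{equation}
Summing over the pairs $(U,Z)$ of a last group, we define
\[
\hat T_{\mu,\alpha}(x)=\frac1{N\alpha!}\sum_{(U,Z)}\ind_{S_\mu}(U)\,\hat d^\alpha(U,Z)\,\varphi_m^{(q)}(\tilde F(U)-x),
\qquad
\hat g_s=\sum_\mu\ \sum_{\alpha\text{ retained}}\hat T_{\mu,\alpha}.
\]

\subsection{The adaptive estimator}\label{adapt}

We combine the median device of \cite{NY} with Lepski's rule \cite{Lep}. Let $\gamma(s)=2s/D$ if the innovation law is known, and $\gamma(s)=\min\{2s/D,8/(p+4)\}$ if it is not. This function is continuous and nondecreasing.

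Given $\epsilon>0$ and $1/2<s_-\le s_+$, take a finite increasing grid $(s_i)$ from $s_-$ to $s_+$ with $\gamma(s_{i+1})-\gamma(s_i)\le\epsilon/4$. Put $r_i=n^{-\gamma(s_i)/2+\epsilon/4}$. Choose $\delta$ so small that $s/(D+(p+2)\delta)\ge s/D-\epsilon/8$ on the grid.

For each $i$, compute $\lceil\ln^2n\rceil$ copies of $\hat g_{s_i}$ on disjoint groups. Let $\bar g_i$ be the copy which is the center of the smallest ball containing more than half of the copies. Let $\hat\imath$ be the largest $i$ such that $\|\bar g_i-\bar g_{i'}\|\le2r_{i'}$ for all $i'\le i$. Our final estimator is $\tilde g=\bar g_{\hat\imath}\,\ind\{\|\bar g_{\hat\imath}\|\le n\}$. It does not depend on $s$, $L$ or $M$.

\section{Risk bounds}\label{sec:risk}

\subsection{Upper bounds}

\begin{thm}\label{upper}
Let $p\ge1$, $L,M,\epsilon>0$ and $1/2<s_-\le s_+$. There is a constant $C$ such that the following holds for all $s\in[s_-,s_+]$ and all large $n$.
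\begin{enumerate}
\item If the innovation law $Q$ is known, then
\[
\sup_{\mathcal M_s(Q)}\E\|\tilde g-g\|^2\le Cn^{-2s/D+\epsilon}.
\]
\item If it is unknown, then
\[
\sup_{\mathcal M_s}\E\|\tilde g-g\|^2\le Cn^{-\min\{2s/D,\ 8/(p+4)\}+\epsilon}.
\]
\end{enumerate}
\end{thm}

In the first case the estimator uses only finitely many cumulants of $\varepsilon$. The distinction between ordinary smooth and super smooth noise, which governs the rates of \cite{CDT}, plays no role in these bounds.

\subsection{Lower bounds and minimax exponents}

\begin{thm}\label{lower}
Let $p\ge1$, $s>1/2$ and $L>0$. There is $M_0=M_0(p,s,L)$ such that the following holds for $M\ge M_0$, every $\epsilon>0$ and all large $n$. The infima are over all estimators based on $Y_1,\dots,Y_n$.
\begin{enumerate}
\item For Gaussian innovations,
\[
\inf_{\hat g}\sup_{\mathcal M_s(Q_0)}\E\|\hat g-g\|^2\ge n^{-2s/D-\epsilon}.
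\]
\item If $p\ge5$, there are Gaussian scale mixtures $Q_n$, converging to $Q_0$, such that
\[
\inf_{\hat g}\sup_{\mathcal M_s(Q_0)\cup\mathcal M_s(Q_n)}\E\|\hat g-g\|^2\ge n^{-8/(p+4)-\epsilon}.
\]
\end{enumerate}
\end{thm}

By the second part, it does not help to know that the innovation density is symmetric, smooth and close to the Gaussian one. Since $2s/D<1\le8/(p+4)$ when $p\le4$, the two theorems give the following result.

\begin{cor}\label{cor}
Let $p\ge1$, $s>1/2$, $L>0$ and $M\ge M_0$. The minimax risk is $n^{-2s/D+o(1)}$ over $\mathcal M_s(Q_0)$, and it is $n^{-\min\{2s/D,\,8/(p+4)\}+o(1)}$ over $\mathcal M_s$.
\end{cor}

Table~\ref{tab} spells out \eqref{D} and shows when the two exponents differ.

\begin{table}[h]
\caption{The quantity $D(s,p)$ and the effect of an unknown innovation law.}\label{tab}
\small\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lll}
\hline
order & $D(s,p)$ & the exponents differ iff\\
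\hline
$p=1$ & $2s+3$ & never\\
$p$ even & $\max\{s+p+\frac52,\ 2s+p+\frac2p\}$ & $p\ge6$, $s>\frac{4(p+2/p)}{p-4}$\\
$p=2k-1\ge3$ & $\max\{s+p+\frac52,\ 2s+p,\ (2-\frac1k+\frac1{k^2})s+p+\frac2k\}$ & $p\ge5$, $s>\frac{4p}{p-4}$\\
\hline
\end{tabular}
\end{table}

Each term has a separate origin in the proofs. The first term of \eqref{D} comes from rarely visited pasts, which can hide a narrow peak of $g$. The second comes from the local moment of order $k-1$ of the forecast error, which is read from single observations. The third comes from the moment of order $k$, for which it is better to multiply observations with similar pasts. The exponent $8/(p+4)$ comes from fluctuations of $F$ so fine that even pairs of observations cannot tell them from innovations.

The results concern exponents only, and we do not identify the factors $n^{o(1)}$. They do not cover links with infinitely many lags, and we do not determine the rates for links smoother than Lipschitz. For a known innovation law, optimality is proved only in the Gaussian case.

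\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $A\lesssim B$ for $A\le C(\ln n)^CB$. An event is \emph{negligible} if its probability is $O(n^{-a})$ for every $a$, uniformly over the class. Three lemmas are postponed to Section~\ref{lemmas}.

\subsection{Proof of Theorem~\ref{upper}}

Since $\|\tilde g\|\le n$, negligible events do not affect the result. By Section~\ref{coupling} we may therefore assume that the pairs are i.i.d. Note that $g$ is bounded, because $s>1/2$. We first study one copy of $\hat g_s$.

\medskip\noindent\textbf{The first three groups.}
The number of cubes of side $2^{-j}$ is $\lesssim2^{jp}$, and by (A2) the complement of the box is negligible. Apply Chernoff's bound to every cube and every threshold $t=\mu2^{-jp}\ge(\ln^2n)/N$. Outside a negligible event, a cube with $P_N$-mass at least $t$ has $P$-mass at least $t/2$, and any other cube has $P$-mass at most $2t$. The points that are not $\mu$-good thus have mass $\lesssim\mu$. Hence
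\begin{equation}\label{strata}
P(S_\mu)\lesssim\mu,\qquad P(S_0)\lesssim m^{-s-1/2},\qquad P(C_j(u))\ge\tfrac12\mu2^{-jp},
\end{equation}
the last bound holding for $u\in S_\mu$ and $j_0\le j\le j(\mu)$.

Since $D\ge s+p+5/2$, we get $NP(C_{j_0}(u))\ge c4^{j_0}$ outside $S_0$. By Bernstein's inequality and (A1), outside a negligible event,
\begin{equation}\label{incr}
|d_j|\lesssim2^{-j}\le m^{-1-\delta}\qquad\text{on }S_\mu,\text{ for }j_0\le j\le j(\mu)+1 .
\end{equation}

Define $\rho_i$ by $\sum_i\rho_iz^i/i!=\exp\big(\sum_{2\le i<K}(\kappa_i-\hat\kappa_i)z^i/i!\big)$, so that $\rho_0=1$ and $\rho_1=0$. Each $\rho_i$ is a combination of products of errors $\kappa_a-\hat\kappa_a$ whose indices add up to $i$. By Lemma~\ref{lemcum}, outside a negligible event,
\begin{equation}\label{rho}
|\rho_i|\lesssim N^{-1/2}+\min\{N^{-i/p},N^{-4/(p+4)}\}\lesssim m^{-1},\qquad 1\le i<K .
\end{equation}
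These $\rho_i$ vanish if the law is known. We now condition on the first three groups and assume \eqref{strata}--\eqref{rho}.

For the analysis, redefine $\hat F^{[i]}_j=F_j$ on cubes that contain no observation of the corresponding group. By \eqref{strata}, this changes $\hat g_s$ only on a negligible event. The errors $\xi_j^{[i]}=\hat F^{[i]}_j-F_j$ are then centered. Conditioning on the numbers of observations in the cubes gives
\begin{equation}\label{cov}
\big|\E[\xi_j^{[i]}(u)\xi_j^{[i]}(u')]\big|\le\frac{C\,\ind\{u'\in C_j(u)\}}{NP(C_j(u))}\le Cv_j\quad\text{on }S_\mu,
\qquad v_j=\min\Big(1,\frac{2^{jp}}{N\mu}\Big).
\end{equation}
Note that $v_{j(\mu)+1}\gtrsim1$. Call the sum in \eqref{mono} the \emph{last block}. By the definitions of $c_i$ and $\rho_i$, its expectation given $U=u$ is
\begin{equation}\label{block}
\sum_{i=0}^l\binom li c_{l-i}\,\E\big(d_{j(\mu)+1}(u)+\varepsilon\big)^i=\sum_{i=0}^l\binom li\rho_i\,d_{j(\mu)+1}(u)^{l-i}.
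\end{equation}
For $l\ge1$ this is $\lesssim1/m$ in absolute value.

\medskip\noindent\textbf{The variance.}
We claim that
\begin{equation}\label{var}
\E\|\hat T_{\mu,\alpha}-\E\hat T_{\mu,\alpha}\|^2\lesssim V_{\mu,\alpha}:=\frac{\mu m^3}N\prod_{i=1}^{q-1}(1+m^2v_{j_i}).
\end{equation}
We have $\|\varphi_m^{(q)}\|^2=Cm^{2q+1}$. Given $U=u$, the factor $\hat d_j^{[i]}$ has second moment $\lesssim m^{-2}+v_j$. The last block has second moment $\lesssim1$, and all these factors are independent. So the sampling of the last group contributes at most
\[
\lesssim\frac\mu N\,m^{2q+1}\prod_{i\le q}(m^{-2}+v_{j_i})\lesssim V_{\mu,\alpha}.
\]

It remains to treat the expectation of $\hat T_{\mu,\alpha}$ over the last group. Expand it into a bounded number of monomials in the errors $\xi$. A monomial contains at most one error from each group, and the constant monomial is $\E\hat T_{\mu,\alpha}$. The expected squared norm of any other monomial is a double integral over $S_\mu^2$ of a product of covariances.

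Single out the error that comes last in the order of \eqref{mono}, and use the first bound of \eqref{cov} for it. The double integral of this bound is $\lesssim\mu/N$. Every other factor of level $j\le j(\mu)$ contributes $\lesssim m^{-2}+v_j$, and the rest of the last block contributes $\lesssim1$. This proves \eqref{var} if the chosen error belongs to the last block, or to the $q$th factor when $l=0$. Otherwise it belongs to a factor $i<q$. In that case the $q$th factor, or the last block, appears through its expectation, and contributes $\lesssim m^{-2}\le m^{-2}+v_{j_i}$ by \eqref{incr} and \eqref{block}. So \eqref{var} holds again.

The number of pairs $(\mu,\alpha)$ is $\lesssim1$. By Lemma~\ref{lemexp}, we obtain $\E\|\hat g_s-\E\hat g_s\|^2\lesssim m^{-2s}$.

\medskip\noindent\textbf{The bias.}
The function $x\mapsto mP(S_\mu\cap\{|\tilde F-x|\le1/m\})$ has integral $\lesssim\mu$. It is $\lesssim\min(1,m\mu)$, because $g$ is bounded and $|\tilde F-F|\le1/m$. Its norm is therefore $\lesssim\omega_\mu$, and the derivatives of $T_{\mu,\alpha}$ satisfy
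\begin{equation}\label{Tbound}
\|T_{\mu,\alpha}^{(i)}\|\lesssim m^i\,\omega_\mu w(\alpha).
\end{equation}
Let $\mathbf e$ be the unit multi-index of level $j(\mu)+1$. By \eqref{block},
\begin{equation}\label{mean}
\E\hat g_s=\sum_{i<K}\frac{(-1)^i\rho_i}{i!}\,g_i^{(i)},\qquad g_i=\sum_\mu\ \sum_{\alpha:\ \alpha+i\mathbf e\text{ retained}}T_{\mu,\alpha}.
\end{equation}

\noindent$\bullet$ \emph{Terms with $0\le i\le p/2$.} The difference $(\varphi_m*g-g_i)^{(i)}$ has three parts. The contribution of $S_0$ has norm $\lesssim m^{i-s}$ by \eqref{strata}. The Taylor remainder of order $K-i$ has norm $\lesssim m^{i+1/2-\delta(K-i)}\le m^{i-s}$. Each omitted term with $|\alpha|<K-i$ has norm $\lesssim m^{-s}2^{ij(\mu)}$, by \eqref{Tbound} and the retention rule. Since $m$ and $2^{j(\mu)}$ are at most $N^{1/p}$,
\[
\|(\varphi_m*g-g_i)^{(i)}\|\lesssim m^{-s}N^{i/p}.
\]
For these $i$, \eqref{rho} gives $|\rho_i|\lesssim N^{-i/p}$. Moreover, by (A4),
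\[
\|\varphi_m*g-g\|\le Cm^{-s},\qquad\|(\varphi_m*g)^{(i)}\|\le C(1+m^{i-s}).
\]
Hence $\|g_0-g\|\lesssim m^{-s}$, and $|\rho_i|\,\|g_i^{(i)}\|\lesssim m^{-s}+|\rho_i|$ for $2\le i\le p/2$. Such an $i$ exists only if $p\ge4$, and then $|\rho_i|\lesssim N^{-4/(p+4)}$.

\noindent$\bullet$ \emph{Terms with $i>p/2$.} Now $|\rho_i|\lesssim N^{-1/2}$. A stratum contributes to $g_i$ only if $i\mathbf e$ is retained in it. In that case Lemma~\ref{lemexp} gives $\mu m^{2i+1}/N\lesssim m^{-2s}$. By \eqref{Tbound}, its contribution to \eqref{mean} has norm $\lesssim N^{-1/2}m^i\sqrt\mu\lesssim m^{-s}$.

\medskip\noindent\textbf{Conclusion.}
We have shown that the conditional risk of $\hat g_s$ is $\lesssim m^{-2s}+N^{-8/(p+4)}$, and that the second term is absent if the law is known.

Let $i^*$ be the largest index with $s_{i^*}\le s$. For $i\le i^*$ we have $\mathcal M_s\subset\mathcal M_{s_i}$. For large $n$, each copy of $\hat g_{s_i}$ is therefore within $r_i/3$ of $g$ with probability at least $0.9$. By Hoeffding's inequality, this holds for more than half of the copies outside a negligible event, and then $\|\bar g_i-g\|\le r_i$. When this is so for all $i\le i^*$, we have $\hat\imath\ge i^*$ and
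\[
\|\tilde g-g\|^2\le9r_{i^*}^2\le9n^{-\gamma(s)+\epsilon}.
\]
The theorem is proved. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{prooflower}

Under $Q_0$, the density of $\varepsilon$ has the form $f(z)=b_1\exp(z/2-b_2e^z)$. We use links that depend only on the log-squares. The signs of the returns then carry no information, and we write $U_t=(Z_{t-1},\dots,Z_{t-p})\in\R^p$. For $u\in\R^p$, put $u'=(u_1,\dots,u_{p-1})$. Distances in $\R^p$ are taken in the $\ell_1$ norm.

All our links are continuous and bounded by a small constant $a_0=a_0(p,L)\le1$. The $p$-step transition density of $(U_t)$ is then uniformly bounded below on $[0,1]^p$. So the chain is uniformly geometrically ergodic, and (A2) and (A3) hold for large $M$. Let $\lambda_F$ be its invariant law, $R_F$ its kernel, and $\mathbb P_F$ the stationary law of $(Z_1,\dots,Z_n)$. From $\lambda_{F'}-\lambda_F=\lambda_{F'}(R_{F'}-R_F)\sum_{i\ge0}R_F^i$ we get
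\begin{equation}\label{perturb}
\|\lambda_F-\lambda_{F'}\|_{\TV}\le C\int|F-F'|\,d\lambda_{F'} .
\end{equation}
When we compute likelihoods, we start the chain at time $-n$ from $p$ independent uniform variables on $[5,6]$, and we reveal the whole path. This changes the law of $(Z_1,\dots,Z_n)$ by $O(e^{-cn})$ in total variation.

\medskip\noindent\textbf{The basic links.}
Let $G$ be an increasing function with $|G|\le a_0$ and $G'\le a_0$, where $G'(z)$ is proportional to
\[
\frac{\sqrt{1+z^2}}{\cosh(z/(2s+1))}\quad\text{in part (1)},\qquad\qquad\frac1{1+z^2}\quad\text{in part (2)}.
\]
In both cases $|G^{(l)}|\le C_lG'$ for $l\ge1$, and $\sum_{j\in\mathbb Z}e^{-|j|/2}G'(j)^{-s-1/2}<\infty$. This has the following consequence.
\begin{itemize}
\item[(S)] If $|\phi^{(l)}(z)|\le C_le^{-|z|/2}$ for all $l\ge0$, then the image of $\phi(z)\,dz$ under $G$ has a density with bounded Sobolev norm of order $s$.
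\end{itemize}
Indeed, cut $\phi$ by a smooth partition of unity of step one. The piece near $j$ is mapped to a smooth bump of width $\asymp G'(j)$ and mass $O(e^{-|j|/2})$. Its Sobolev norm is $O(e^{-|j|/2}G'(j)^{-s-1/2})$.

\medskip\noindent\textbf{Random perturbations.}
Let $n^{-C}\le h\le n^{-c}$ and $b=h/\ln^3n$, and let $r\ge1$ be a fixed integer. Let $\Pi$ be a Poisson process of intensity $h^{-p}$ on $\R^p$. Give each point $y$ an independent integer mark $\theta_y\in[-r,r]$ with law $\pi_y$. Let $\Pi'$ consist of the points with no other point of $\Pi$ within distance $2h$. With $\psi(v)=(1-|v|)_+$, put
\[
W(u)=b\sum_{y\in\Pi'}\theta_y\,\psi\Big(\frac{u-y}h\Big),\qquad F^0(u)=G(u_1)+W(u).
\]
The bumps have disjoint supports, and $W(u)$ depends only on the marked points within distance $3h$ of $u$. Every $u$ is covered by a bump with the same probability $\varpi=\varpi(p)\in(0,1)$.

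The link $F^0$ need not satisfy (A4). Lemma~\ref{lemsmooth} replaces it by a random link $F$ that satisfies (A1) and has two properties. First, $\E\|\mathbb P_F-\mathbb P_{F^0}\|_{\TV}\to0$. Second, its volatility density $g$ is that of $G(U_1)+W'(U)$. Here $U=(U_1,\dots,U_p)$ has law $\lambda_F$, and $W'$ is an independent copy of $W$. If $V$ is uniform on the unit ball, this means that for bounded $\Theta$,
\begin{multline}\label{gformula}
\int\Theta g=\iint\Big[(1-\varpi)\,\Theta(G(z))\\
+\varpi\,\E_V\sum_i\pi_{(z,u')-hV}(i)\,\Theta\big(G(z)+ib\psi(V)\big)\Big]f(z-F(u))\,dz\,\lambda_F(du).
\end{multline}
The hypotheses of the lemma are checked below for each choice of parameters.

\medskip\noindent\textbf{Proof of part (1).}
Take $z_0\in[-C\ln n,0]$ and an integer $J$ with $n^c\le J\le n^C$. In this proof we set
\[
\mu=e^{z_0/2},\qquad m=J/G'(z_0),\qquad b=m^{-1}J^{-s/r}/\ln n .
\]
By the choice of $G$,
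\begin{equation}\label{edge}
\mu\,G'(z_0)^{-s-1/2}\asymp(1+|z_0|)^{-s-1/2}.
\end{equation}
Let $\vartheta\ne0$ be smooth, supported in $[\frac14,\frac34]$, orthogonal to the polynomials of degree at most $s+2$, and such that $|\vartheta^{(r)}|\le\frac12$. For $\tau\in\{-1,1\}^J$, put
\[
\Phi_\tau(z)=\sum_{j=0}^{J-1}\tau_j\,\vartheta^{(r)}(J(z-z_0)-j).
\]
Let $\chi_0:\R\to[0,1]$ be smooth, equal to one on $[0,1]$ and supported in $[-1,2]$. Put $\chi(y)=\chi_0(y_1-z_0)\prod_{i\ge2}\ind\{|y_i|\le1\}$. With $\delta_i$ the Dirac mass at $i$, the marks have law
\[
\pi_y=(1-\chi(y))\,\delta_0+\chi(y)\sum_{i=0}^r2^{-r}\binom ri\big[1+(-1)^{r-i}\Phi_\tau(y_1)\big]\delta_i .
\]
Thus $\pi_y(0)\ge2^{-r-1}$, and $\tau$ enters only through a difference of order $r$.

\smallskip\noindent$\bullet$ \emph{Smoothness.}
In \eqref{gformula}, write $g=g^\circ+g^\tau$, where $g^\tau$ collects the terms containing $\Phi_\tau$. The function $g^\circ$ is a mixture of translates of densities covered by (S). Its Sobolev norm is bounded independently of $r$, $z_0$ and $J$.

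The function $g^\tau$ is a mixture of differences of order $r$ and step at most $b$. They act on functions supported in an interval of length $O(G'(z_0))$, with $l$th derivatives $O(m^l\mu/G'(z_0))$. By \eqref{edge}, the Sobolev norm of $g^\tau$ is at most
\[
C\mu\,G'(z_0)^{-1/2}m^s(mb)^r\le CJ^s(mb)^r\to0 .
\]
So (A4) holds for $M\ge M_0$ and large $n$.

\smallskip\noindent$\bullet$ \emph{Separation.}
Let $\Theta_j(x)=\vartheta(J(G^{-1}(x)-z_0)-j)$. These functions have disjoint supports, and $\|\Theta_j\|^2\asymp1/m$.

For $|t|\le rb$, the map $z\mapsto G^{-1}(G(z)+t)$ and its inverse have bounded derivatives near $[z_0,z_0+1]$. After this change of variable, the vanishing moments of $\vartheta$ give $\int\Theta_jg^\circ=O(\mu J^{-s-3})$.

The difference of order $r$ and step $b\psi(V)$ of $\Theta_j$ at $G(z)$ equals
\[
\big(b\psi(V)J/G'(z)\big)^r\big[\vartheta^{(r)}(J(z-z_0)-j)+o(1)\big],
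\]
and it vanishes unless $J(z-z_0)-j\in[\frac15,\frac45]$. Since $Jh\to0$, there we have $\Phi_\tau(z-hV_1)=\tau_j\vartheta^{(r)}(J(z-z_0)-j)+o(1)$. Also $f(z-F(u))\asymp\mu$, and $u'\in[-\frac12,\frac12]^{p-1}$ with probability at least $c$. Hence, for every realization of $F$,
\begin{equation}\label{sep}
\tau_j\int\Theta_jg\ge c\mu J^{-1}(mb)^r .
\end{equation}

Estimate $\tau_j$ by the sign of $\int\Theta_j\hat g$. By Bessel's inequality, each wrong sign adds at least $cm\mu^2J^{-2}(mb)^{2r}$ to $\|\hat g-g\|^2$. Suppose that changing one $\tau_j$ changes the law of the data, averaged over the field, by $o(1)$ in total variation. Averaging over $\tau$, as in Assouad's lemma, and using \eqref{edge}, we find that the minimax risk is at least
\begin{equation}\label{assouad}
cm\mu^2J^{-1}(mb)^{2r}\gtrsim m^{-2s}.
\end{equation}

\smallskip\noindent$\bullet$ \emph{Likelihoods.}
Assume that
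\begin{equation}\label{cond1}
n\mu\,G'(z_0)\,h^{p+1}\le n^{-c}.
\end{equation}
This is the main hypothesis of Lemma~\ref{lemsmooth}, with $I=z_0+[-2,3]$ and $\Lambda$ bounded. So we may work with $F^0$. Since $h=o(G'(z_0))$, it also implies $n\mu h^{p+2}\to0$.

Condition on $\Pi$. As the bumps are disjoint, the likelihood ratio with respect to the link $G$ is $\prod_{y\in\Pi'}\ell_y(b\theta_y)$, where
\[
\ell_y(\zeta)=\prod_t\frac{f\big(Z_t-G(Z_{t-1})-\zeta\psi((U_t-y)/h)\big)}{f(Z_t-G(Z_{t-1}))}.
\]
Its average over the marks is again a product over $y$. Let $\pi_y$ and $\pi'_y$ correspond to two vectors $\tau$ that differ in one coordinate. The Kullback divergence between the two mixtures is then the sum over $y$ of the divergences obtained by changing only $\pi_y$ into $\pi'_y$. Bound each of these by the $\chi^2$ divergence. Since $\pi_y'(0)\ge2^{-r-1}$, it is at most
\begin{equation}\label{chi}
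C\,\E_y\Big|\sum_{i=0}^r(-1)^i\binom ri\ell_y(ib)\Big|^2,
\end{equation}
where under $\E_y$ the mark of $y$ is zero. We bound this expectation with the other marks fixed.

For small complex $\zeta$, the explicit form of $f$ gives
\[
\int f(z-\zeta)\,dz=1,\qquad 1\le\int\frac{|f(z-\zeta)|^2}{f(z)}\,dz\le e^{C|\zeta|^2},\qquad\frac{|f(z-\zeta)|^2}{f(z)}\le Ce^{-|z|/2}.
\]
Let $n_y$ be the number of visits of $(U_t)$ to the bump at $y$. It follows that
\[
\E_y|\ell_y(\zeta)-1|^2=\E_y|\ell_y(\zeta)|^2-1\le\tilde\E\,e^{C|\zeta|^2n_y}-1,
\]
where $\tilde\E$ refers to a chain whose transition densities are at most $Ce^{-|z|/2}$. For that chain, a visit at time $t$ has probability at most $C\mu h^p$ given $(Z_u)_{u<t-p}$. H\"older's inequality over the residues of $t$ modulo $p$ then gives $\tilde\E e^{an_y}\le\exp(Can\mu h^p)$ for $0\le a\le1$. Therefore
\[
\E_y|\ell_y(\zeta)-1|^2\le Cn\mu h^p\varrho^2\qquad\text{for }|\zeta|\le\varrho:=c(1+n\mu h^p)^{-1/2}.
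\]
We have $b=o(\varrho)$. By Cauchy's formula for the $r$th derivative of $\ell_y$, \eqref{chi} is at most $C(b/\varrho)^{2r}n\mu h^p\varrho^2$. At most $Ch^{-p}/J$ points $y$ are involved. So \eqref{assouad} holds if, in addition to \eqref{cond1},
\begin{equation}\label{cond2}
J^{-1}n\mu\,b^{2r}(1+n\mu h^p)^{r-1}\to0 .
\end{equation}

\smallskip\noindent$\bullet$ \emph{Choice of the parameters for $p\ge2$.}
We take $m\asymp n^{1/D'}$, so that \eqref{assouad} is $\gtrsim n^{-2s/D'}$. It suffices to show that $D'$ can be arbitrarily close to $D$.

First take $z_0=0$, $J\asymp m$ and $r\le p-1$. The first alternative of Lemma~\ref{lemsmooth} holds. Up to logarithms, $h$ and $b$ equal $m^{-1-s/r}$. So \eqref{cond2} holds when $D'$ is smaller than both
\[
2s+2r+1\qquad\text{and}\qquad E_r=\frac1r+\Big(1+\frac sr\Big)\Big(p+2-\frac pr\Big).
\]
Condition \eqref{cond1} then holds too, because $E_r\le(1+s/r)(p+1)$ for $r\le p-1$. For $r=k$ we have $p\le2r$, so $E_r\le2s+2r+1$, and we reach the third term of \eqref{D}. For $p\ge3$ and $r=k-1$ we have $p\ge2r+1$, so $E_r\ge2s+2r+1$, and we reach the second term. For $p=2$ the second term is smaller than the third.

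Next let $D'<s+p+5/2$. Take $J\asymp m^\iota$ for a small $\iota>0$, and choose $z_0$ so that $G'(z_0)=J/m$. The second alternative of Lemma~\ref{lemsmooth} holds. We have $\mu\lesssim m^{-(1-\iota)(s+1/2)}$ and $h\lesssim1/m$. For $\iota$ small enough, \eqref{cond1} holds and $n\mu h^{p+2}\le n^{-c}$, with $c$ independent of $r$. The left side of \eqref{cond2} is at most $Cn\mu h^{2r}+Ch^{-p}(n\mu h^{p+2})^r$, which tends to zero for large $r$. This gives the first term of \eqref{D}.

\smallskip\noindent$\bullet$ \emph{The case $p=1$.}
Here $D=2s+3$, and no randomization is needed. Take $z_0=0$, $r=1$ and $F=G+b\Phi_\tau$. This link is increasing, and the $l$th derivative of $F-G$ is $O(bJ^l)$. Under $\mathbb P_F$, the density of $F(Z_0)$ therefore differs from that of $G(Z_0)$ by a compactly supported function with $l$th derivative $O(bJ^{l+1})$. Since $bJ^{s+1}\to0$, (A4) follows from (S). A first order expansion of $\Theta_j$ gives \eqref{sep} as before. Changing one $\tau_j$ produces a Kullback divergence $O(nb^2/J)$, which tends to zero if $D'<2s+3$. So \eqref{assouad} holds, and part (1) is proved.

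\medskip\noindent\textbf{Proof of part (2).}
Let $p\ge5$, $r=1$ and $h=n^{-2/(p+4)}$. Let $I=[-6\ln n,\ \ln\ln n+C]$, with $C$ so large that, with probability tending to one, every $Z_t$ lies in $I$ at distance at least $3$ from its ends. Let $\chi:\R\to[0,1]$ have bounded derivatives, vanish outside $I$ and within distance $1$ of its ends, and equal one at the points of $I$ at distance at least $2$ from its ends. The mark of $y$ is $1$ or $-1$ with probability $\chi(y_1)/2$ each, and zero otherwise.

The first alternative of Lemma~\ref{lemsmooth} holds, since $G'\ge c/\ln^2n$ near $I$. Moreover $\Lambda\le n^{Ca_0}$ and $nh^{p+1}\le n^{-1/3}$. So the lemma applies if $a_0$ is small. By \eqref{gformula} and (S), the corrected links give models in $\mathcal M_s(Q_0)$. We call them the alternatives.

Let $\bar W$ be the stationary field obtained with $\chi\equiv1$, and let $\nu$ be the law of $\bar W(0)$. The null model has link $G(u_1)$ and innovations $\eta e^{\xi/2}$, where $\eta\sim Q_0$ and $\xi\sim\nu$ are independent. This defines $Q_n$. The law $\nu$ is symmetric and $|\xi|\le b$, so the null model belongs to $\mathcal M_s(Q_n)$ by (S).

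\smallskip\noindent$\bullet$ \emph{The null and the mixture of alternatives cannot be distinguished.}
By Lemma~\ref{lemsmooth} and the choice of $I$, we may replace the alternatives by the links $G+\bar W$. Given the past, $Z_t-G(Z_{t-1})$ has density $f*\nu$ under the null. Under the mixture it has density $f*\nu_t$, where $\nu_t$ is the posterior law of $\bar W(U_t)$. We have $f*\nu\ge(1-\varpi)f$ and
\[
|f*(\nu_t-\nu)|(z)\le Cb\,\|\nu_t-\nu\|_{\TV}\sup_{|x|\le b}|f'(z-x)| .
\]
By the chain rule and the $\chi^2$ bound, the Kullback divergence of the mixture from the null is at most $Cb^2\sum_t\E\|\nu_t-\nu\|_{\TV}^2$.

Let $n_t$ be the number of times $u<t$ with $|U_u-U_t|\le6h$. Fix the past data and the marked points outside the ball of radius $3h$ around $U_t$. Under the prior, the points inside the ball are independent of those outside, and they determine $\bar W(U_t)$. They enter at most $n_t$ factors of the likelihood. Outside a negligible event, all $e^{Z_u}$ are at most $\ln^2n$. The log-likelihood then varies by at most $Cbn_t\ln^2n$ with the points inside the ball. Hence
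\[
\|\nu_t-\nu\|_{\TV}\le Cbn_t\ln^2n .
\]

Given the field, the transition densities are bounded. For $u<t$, the event $|U_u-U_t|\le12h$ forces each of $Z_{t-p},\dots,Z_{t-1}$ to lie within $12h$ of an earlier value. Its probability given $(Z_v)_{v<t-p}$ is thus at most $Ch^p$. For $u<v<t$, both $U_u$ and $U_v$ are within $6h$ of $U_t$ with probability at most $Ch^{2p}$ if $t-v\ge p$, and at most $Ch^p$ otherwise. Since $nh^p\le1$, we get $\E n_t^2\le Cnh^p$. The divergence is therefore at most
\[
Cb^4n^2h^p\ln^4n+o(1)=C\ln^{-8}n+o(1)\to0 .
\]

\smallskip\noindent$\bullet$ \emph{An accurate estimator would distinguish them.}
The quantity $\int x^2g(x)\,dx-\E\,G(Z_0)^2$ is zero under the null. Under every alternative it equals $\E W'(U)^2\ge cb^2$, because the marks are symmetric. In all these models $g$ is supported in $[-1,1]$, and $\E\,G(Z_0)^2$ is estimated by a sample mean with error $O_P(n^{-1/2})$. This error is $o_P(b^2)$, as $p\ge5$.

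If some $\hat g$ had risk $o(b^4)$ over these models along a subsequence, the statistic
\[
\int_{-1}^1x^2\hat g(x)\,dx-\frac1n\sum_{t=1}^nG(Z_t)^2
\]
would give a consistent test along that subsequence. This is impossible. So the minimax risk is at least $cb^4\gtrsim n^{-8/(p+4)}$. \qed

\subsection{Technical lemmas}\label{lemmas}

\begin{lem}\label{lemcum}
Outside a negligible event, the estimators of Section~\ref{cum} satisfy
\[
|\hat\kappa_i-\kappa_i|\lesssim N^{-1/2}+\min\{N^{-i/p},N^{-4/(p+4)}\},\qquad2\le i<K .
\]
\end{lem}

\begin{proof}
Let $T$ be the number of disjoint $l$-tuples that are formed, where $l$ is $2$ or $3$. To bound $T$ from below, use only a Poisson number of observations, with mean $N/2$. Split each cube, by attaching random labels, into the fewest equally likely parts with expected counts at most one. The counts of the parts are independent Poisson variables. There are $\lesssim N+h^{-p}$ parts, and their means add up to at least $N/4$. A part with mean $a$ holds $l$ points with probability at least $ca^l$. By Jensen's inequality and Chernoff's bound, outside a negligible event,
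\[
T\gtrsim N\min(1,Nh^p)^{l-1}.
\]

Condition on the $U$'s. Each contrast is $\Delta+\varepsilon^\circ$. Here $|\Delta|\le Lph$, and $\varepsilon^\circ$ is the same contrast of independent copies of $\varepsilon$. Truncate the noise at $\ln^2n$ and apply Hoeffding's inequality. Outside a negligible event, the empirical moments are within $\lesssim T^{-1/2}$ of those of the convolution of the empirical law of the $\Delta$'s with the law of $\varepsilon^\circ$. Cumulants add under convolution, so
\[
|\hat\kappa_i-\kappa_i|\lesssim h^i+T^{-1/2}.
\]
For $i=2$ and $p\ge4$, this is $\lesssim N^{-4/(p+4)}\le N^{-2/p}$. For $i=3$ and $p\ge6$, it is $\lesssim N^{-9/(2p+6)}\le\min\{N^{-3/p},N^{-4/(p+4)}\}$. In the other cases it is $\lesssim N^{-i/p}+N^{-1/2}$. This suffices, because then $i\ge4$ or $i>p/2$.
\end{proof}

\begin{lem}\label{lemexp}
If $\alpha$ is retained in $S_\mu$, then $V_{\mu,\alpha}\le Cm^{-2s}$, where $V_{\mu,\alpha}$ is defined in \eqref{var}.
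\end{lem}

\begin{proof}
Write $\mu=m^{-a}$ with $0\le a\le s+\frac12$. Then $\omega_\mu=m^{-a^*}$, where $a^*=\max(a/2,a-\frac12)$. Since $v_j$ increases with $j$, there is $r\ge1$ such that
\[
V_{\mu,\alpha}\le C\,\frac{\mu m^{2r+1}}N\prod_{i=q-r+1}^{q-1}v_{j_i}.
\]
Every factor $m2^{-j_i}$ is at most one. By the retention rule, the geometric mean of $2^{j_i}$ over the $r$ largest levels is therefore at most $m^\beta$, where $\beta=1+(s-a^*)/r$. This remains true when the largest level is removed. As $N\ge m^D$,
\[
V_{\mu,\alpha}\le Cm^{2r+1-a-D}\min\big(1,m^{p\beta+a-D}\big)^{r-1}.
\]
If $r<k$, we conclude from $D\ge2s+2k-1$. If $r\ge k$, it suffices to prove that
\[
D\ge B(a):=\frac{2s+2r+1+(r-2)a+(r-1)p\beta}r .
\]
The function $B$ is affine on $[0,1]$ and on $[1,s+\frac12]$. With $x=1/r$ and $H_t(x)=(1+tx)(p+2-px)$,
\[
B(0)=x+H_s(x),\qquad B(1)=1+H_{s-1/2}(x),\qquad B(s+\tfrac12)=s+p+\tfrac52-px .
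\]
The last value is less than $D$.

For $r=k$, $B(0)$ is the third term of \eqref{D}. Moreover $B(1)\le B(0)$, because
\[
H_s(1/k)-H_{s-1/2}(1/k)\ge p/(2k)\ge1-1/k .
\]
For $r>k$ we have $x\le\frac12$. Using also $p/k\le2$, we find for $t\ge0$ that
\begin{align*}
H_t(x)-(t+p+2)&\le px\,[t(1-x)-1],\\
H_t(1/k)-H_t(x)&\ge p\,(1/k-x)\,[t(1-x)-1].
\end{align*}
Whatever the sign of the bracket, $H_t(x)\le\max\{t+p+2,H_t(1/k)\}$. Taking $t=s$ and $t=s-\frac12$ gives $B(0)\le D$ and $B(1)\le D$.
\end{proof}

The last lemma uses the notation of Section~\ref{prooflower}.

\begin{lem}\label{lemsmooth}
Suppose that $W(u)=0$ unless $u_1$ belongs to a compact interval $I$ with $\max I\le\ln\ln n+C$. Let $I'$ be the set of points within distance $2$ of $I$, and put
\[
\Lambda=\sup\{f(z-x)/f(z-x'):\ z\in I',\ |x|,|x'|\le a_0\}.
\]
Assume that either $G'\ge2rb/h$ on $I'$, or $G'\le b/(2h)$ on $I'$. Assume also that
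\[
\sup_{I'}\frac b{G'}+b\Lambda^2+n\Lambda^5h^{p+1}\int_{I'}fG'\le n^{-c}.
\]
If $a_0\le a_0(p,L)$ and $n$ is large, there is a link $F$, depending measurably on $W$, such that:
\begin{enumerate}
\item $|F|\le a_0$, and $F$ satisfies {\rm(A1)};
\item if $U\sim\lambda_F$ and $W'$ is an independent copy of $W$, then $F(U)$ has the law of $G(U_1)+W'(U)$;
\item $\E\|\mathbb P_F-\mathbb P_{F^0}\|_{\TV}\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix the field $W$. For a continuous link $F$ with $|F|\le a_0$, let $U\sim\lambda_F$. Let $A_F$ and $\bar A_F$ be the distribution functions of $F^0(U)$ and of $G(U_1)+W'(U)$. Both laws are carried by $G(\R)$. Define
\[
\Psi_F=\bar A_F^{-1}\circ A_F,\qquad\mathcal TF=\Psi_F\circ F^0 .
\]
We shall see that $A_F$ is continuous, so a fixed point of $\mathcal T$ satisfies (2).

We have $|\Psi_F(x)-x|\le2rb$. Also $\Psi_F(x)=x$, unless $x=G(z)$ with $z$ within distance one of $I$. For such an $x$, let
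\[
\Sigma_x=\{z_1:|G(z_1)-x|\le3rb\}.
\]
This is an interval of length $O(b/G'(z))$. Since $|f'/f|\le C\ln n$ near $I'$, the functions $G'$ and $f(\cdot-F(u))$ vary on $\Sigma_x$ by a factor $1+o(1)$. By stationarity, $U$ has the law of $(z_1,u')$ under $f(z_1-F(u))\,dz_1\,\lambda_F(du)$. Let $f_F$ be the density of $U_1$. On $I'$ it lies between $f/\Lambda$ and $\Lambda f$.

\smallskip\noindent$\bullet$ \emph{The Lipschitz bound.}
We claim that, almost everywhere,
\begin{equation}\label{dens}
A_F'(x)\le Cf_F(z)/G'(z),\qquad\bar A_F'(x)\ge(1-\varpi)f_F(z)/G'(z).
\end{equation}
The second bound holds because $W'(u)=0$ with probability at least $1-\varpi$. For the first, fix $u'$. We must bound the sum of $1/|\partial_1F^0|$ over the solutions $z_1\in\Sigma_x$ of $F^0(z_1,u')=x$.

Under the first alternative, $\partial_1F^0\ge G'/2$. There is one solution, and \eqref{dens} holds with $C=3$. Under the second, there is at most one solution where $W$ vanishes, and it contributes $1/G'(z)$. At most $C(1+|\Sigma_x|/h)$ bumps meet the segment $\Sigma_x\times\{u'\}$. Each one with a nonzero mark gives at most two solutions, with slopes at least $b/(2h)$. Together they contribute at most $C(h+|\Sigma_x|)/b\le C/G'(z)$.

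By \eqref{dens}, $\Psi_F$ is Lipschitz. Under the first alternative its constant depends only on $p$, and $F^0$ is $2a_0$-Lipschitz. Under the second, the gradient of $F^0$ is $o(1)$ wherever $\Psi_F$ acts. So $\mathcal TF$ satisfies (1) if $a_0$ is small.

\smallskip\noindent$\bullet$ \emph{The fixed point.}
For $|y-x|\le2rb$, we have
\begin{equation}\label{slab}
A_F(x)-\bar A_F(y)=\int_{\Sigma_x}\int\Delta_{x,y}(z_1,u')\,f(z_1-F(u))\,\lambda_F(du)\,dz_1,
\end{equation}
where $\Delta_{x,y}(v)=\ind\{F^0(v)\le x\}-\mathbb P(G(v_1)+W'(v)\le y)$ does not depend on $F$. By \eqref{perturb}, replacing $F$ by another link $F'$ changes \eqref{slab} by at most
\[
C|\Sigma_x|\,\Lambda f(z)\ln n\int|F-F'|\,d\lambda_{F'} .
\]
Take $y=\Psi_F(x)$ and use the second bound of \eqref{dens} for $F'$. For large $n$ this gives
\begin{equation}\label{contract}
\|\mathcal TF-\mathcal TF'\|_\infty\le Cb\Lambda^2\ln n\int|F-F'|\,d\lambda_{F'}\le\frac12\int|F-F'|\,d\lambda_{F'} .
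\end{equation}
Thus $\mathcal T$ is a contraction for the supremum norm. Its fixed point $F=\lim_i\mathcal T^iF^0$ depends measurably on $W$ and satisfies (1) and (2).

Let $\|\cdot\|_0$ be the norm of $\mathbb L_2(\lambda_{F^0})$. By \eqref{contract} with $F'=F^0$, we have $\|F-F^0\|_0\le2\|\mathcal TF^0-F^0\|_0$. The Kullback divergence between two bounded translates of $f$ is at most $C$ times the squared shift. So \eqref{perturb} and Pinsker's inequality give
\begin{equation}\label{tv}
\|\mathbb P_F-\mathbb P_{F^0}\|_{\TV}\le C\sqrt n\,\|\mathcal TF^0-F^0\|_0 .
\end{equation}

\smallskip\noindent$\bullet$ \emph{The size of the correction.}
Now let $W$ be random, and take $F=F^0$ and $y=x$ in \eqref{slab}. Replace $\lambda_{F^0}$ by the law of the chain after $\lceil\ln^2n\rceil$ steps from a fixed point. The error is at most $C|\Sigma_x|\Lambda f(z)e^{-c\ln^2n}$. The square of the resulting expression is an integral over two paths, with final states $u$ and $\tilde u$, and over two points $z_1,\tilde z_1\in\Sigma_x$.

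The integrand, including the densities of the paths, depends on $W$ only through finitely many values. These are the values at the states of the two paths, at $(\tilde z_1,\tilde u')$, and at $(z_1,u')$. Suppose that $(z_1,u')$ is at distance more than $6h$ from all the other points. Then the factor $\Delta_{x,x}(z_1,u')$ is centered and independent of the rest of the integrand, so the expectation over $W$ vanishes.

On the remaining set we bound $|\Delta_{x,x}|$ by one. Being within $6h$ of one given other point confines $z_1$ to an interval of length $12h$. It also forces each of the $p-1$ coordinates of $u'$ to lie within $6h$ of an earlier value of the same path, or of a value of the other path. Given $W$, this has probability at most $Ch^{p-1}$. There are $O(\ln^2n)$ other points. Therefore
\[
\E\big(A_{F^0}(x)-\bar A_{F^0}(x)\big)^2\lesssim\Lambda^2f(z)^2\,|\Sigma_x|\,h^p .
\]
By the second bound of \eqref{dens}, $\E(\Psi_{F^0}(x)-x)^2\lesssim\Lambda^4G'(z)\,h^{p+1}$. By the first,
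\[
\E\|\mathcal TF^0-F^0\|_0^2\lesssim\Lambda^5h^{p+1}\int_{I'}fG'\le n^{-1-c}.
\]
Together with \eqref{tv}, this proves (3).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ber} H. C. P. Berbee (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, Amsterdam.
\bibitem{CC} M. Carrasco and X. Chen (2002). Mixing and moment properties of various GARCH and stochastic volatility models. \emph{Econometric Theory} 18, 17--39.
\bibitem{CDT} F. Comte, J. Dedecker and M. L. Taupin (2008). Adaptive density estimation for general ARCH models. \emph{Econometric Theory} 24, 1628--1662. arXiv:math/0609745.
\bibitem{DMR} A. Delaigle, A. Meister and J. Rombouts (2016). Root-$T$ consistent density estimation in GARCH models. \emph{J. Econometrics} 192, 55--63.
\bibitem{DSC} R. Deng, G. Shen and N. H. Chan (2026). Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.
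\bibitem{Dou} P. Doukhan (1994). \emph{Mixing: Properties and Examples}. Lecture Notes in Statistics 85, Springer.
\bibitem{ESZ} B. van Es, P. Spreij and H. van Zanten (2005). Nonparametric volatility density estimation for discrete time models. \emph{J. Nonparametr. Stat.} 17, 237--249.
\bibitem{Fan} J. Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\bibitem{HJW} Y. Han, J. Jiao and T. Weissman (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{Proc. 31st Conference on Learning Theory}.
\bibitem{INK} I. A. Ibragimov, A. S. Nemirovskii and R. Z. Khas'minskii (1986). Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 31, 391--406.
\bibitem{KP} G. Kerkyacharian and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.
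\bibitem{Lep} O. V. Lepski (1991). Asymptotically minimax adaptive estimation I. \emph{Theory Probab. Appl.} 36, 682--697.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem{MK} A. Meister and J.-P. Kreiss (2016). Statistical inference for nonparametric GARCH models. \emph{Stochastic Process. Appl.} 126, 3009--3040.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem{RLTV} J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\bibitem{SGWH} Y. Shen, C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.
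\end{thebibliography}

\end{document}
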